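# Sharp and Robust Estimation of Binary Response Models with Arbitrary Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary choice model with a median restriction, Khan, Komarova and Nekipelov recover the identified set from a quantile of the random set of score maximizers. Their method relies on regressors with finite support. We remove this restriction. A single feasible estimator is *sharp* for every distribution of the regressors, whether discrete, continuous or mixed, at every regular parameter value. Regular values include all values under finite support, all point identified values, and almost every value in any design. The estimator is also a uniformly valid confidence set. Depending on its tuning, it attains the optimal rate of each design up to logarithms, or it is *robust* at any prescribed scale slower than $n^{-1/2}$. No feasible sharp estimator is robust at scale $n^{-1/2}$, and no estimator extends sharpness to all irregular values.

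## 1 Introduction

Manski (1975, 1985) showed that the coefficients of a binary choice model can be learned when only the conditional median of the error is specified. Point identification in that work rests on a continuous regressor with large support. Without one, the data generally determine a set of coefficients. The shape of this set is sensitive to *ties*, meaning regressor values at which the choice probability equals one half. A tie imposes an equality on the coefficients that the maximum score criterion ignores (Komarova, 2013).

Khan, Komarova and Nekipelov (2024), henceforth KKN, evaluate estimators in this setting by two criteria. *Sharpness* is Hausdorff consistency for the identified set. *Robustness* asks that the estimator follow the identified set when the parameter drifts away from a tie. For regressors with finite support, their Theorems 4.1–4.3 establish both properties for the random set quantile (RSQ). This is an infeasible object built from the sampling distribution of the maximum score estimator. Khan, Komarova and Nekipelov (2026) prove that a feasible $m$-out-of-$n$ version is pointwise consistent, again for discrete regressors. They note that under root-$n$ drift it stays at the identified set of the limiting parameter.

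This paper makes no assumption on the distribution of the regressors. Ties may then occur on sets that contain no atom, and infinitely many atoms may be arbitrarily close to being tied. We propose the *penalized pairwise score* estimator, which never estimates a choice probability. One finite-sample bound shows that it covers the true parameter uniformly and is sharp at every regular parameter value. The same bound gives its rate and shows that it is robust at scale $r_n$, under suitable tuning, whenever $\sqrt n\,r_n\to\infty$. With finite support, a rounded version recovers the closure of the identified set exactly, as the RSQ does.

We complement these results with lower bounds for all estimators. The rate is optimal in every design up to a logarithmic factor in the sample size. The condition $\sqrt n\,r_n\to\infty$ is necessary. Finally, there is a logit model with bounded, countably supported regressors in which no estimator is sharp on the whole parameter space. So the exclusion of irregular values is unavoidable.

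Several strands of earlier work bear on our approach. Blevins (2015) obtains rates for maximum score contour sets, in the framework of Chernozhukov, Hong and Tamer (2007), with discrete or bounded continuous regressors. Such sets target the maximizers of the population score and do not use ties. Horowitz and Lee (2026) exclude ties by assumption and list them as a topic for further research. Comparing two parameter values where their predictions differ comes from Chen and Lee (2019) and Rosen and Ura (2025), and the latter also provide finite-sample inference. Estimation by pairwise tests follows Birgé (1983), and variance-dependent critical values follow Armstrong (2014).

Our additions are the weights and a vanishing penalty proportional to the index. The penalty is related to the slack parameters of Komarova (2013) and KKN, and to the reject option of Chow (1970). The lower bounds use the modulus of continuity of Donoho and Liu (1991), Le Cam's contiguity, and a category argument in the tradition of Le Cam and Schwartz (1960) and Koplowitz, Steif and Nerman (1995).

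Section 2 sets out the model and the two criteria. Section 3 shows why existing estimators do not suffice. Section 4 presents the new estimator and the main results, and Section 5 the lower bounds. Section 6 treats panel data and Section 7 concludes. Proofs are in the Appendix.

## 2 Identification, Sharpness and Robustness in General Designs

The model is
$$Y=\mathbf 1\{X'\tilde\alpha_0-\epsilon\ge 0\},\qquad X\in\mathbb R^K,\quad K\ge2. \tag{2.1}$$
For $\alpha\in\mathbb R^{K-1}$ we write $\tilde\alpha=(\alpha',1)'$. The distribution of $X$ is called the *design*. Let
$$p(x)=P(Y=1\mid X=x),\qquad m(x)=2p(x)-1,\qquad \psi(u)=\min\{|u|,1\},\qquad \operatorname{sign}(0)=0 .$$

**Assumption 1.**

(i) The sample $(y_i,x_i)_{i=1}^n$ is i.i.d.

(ii) $\alpha_0$ belongs to a known compact convex set $\mathcal A\subset\mathbb R^{K-1}$.

(iii) For some unknown $\lambda\in(0,1]$, almost surely
$$\operatorname{sign}m(X)=\operatorname{sign}(X'\tilde\alpha_0)\quad\text{and}\quad |m(X)|\ge\lambda\,\psi(X'\tilde\alpha_0).$$

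KKN assume that $\epsilon$ has conditional median zero and a conditional density above some $L>0$ on a fixed interval $[-\eta,\eta]$. This implies (iii) with $\lambda=2L\min\{\eta,1\}$. With finite support, the second half of (iii) follows from the first. Convexity of $\mathcal A$ is also assumed by Khan, Komarova and Nekipelov (2026). We need no support, rank or moment condition.

As in KKN, the target is the convex set
$$\mathcal A_0=\mathcal A_0(\alpha_0)=\{\alpha\in\mathcal A:\ \operatorname{sign}(X'\tilde\alpha)=\operatorname{sign}(X'\tilde\alpha_0)\ \text{a.s.}\}. \tag{2.2}$$
Three designs will illustrate the results. The first is taken from KKN.

**Illustrative Design 1 (discrete).** Let $X=(1,Z)$, with $Z$ uniform on $\{0,1\}$ and $\mathcal A=[-2,2]$. Then $\mathcal A_0(0)=\{0\}$, while $\mathcal A_0(s)=(0,2]$ for $s>0$.

**Illustrative Design 2 (continuous).** Let $X=(1,Z)$, with $Z$ uniform on $[-2,2]$ and $\mathcal A=[-1,1]$. Every parameter value is point identified.

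**Illustrative Design 3 (mixed).** Let $X=(1,B,(1-B)Z)$ and $\mathcal A=[-1,1]^2$, with $B$ uniform on $\{0,1\}$ and $Z$ independent and uniform on $[-2,2]$. At $\alpha_0=(0,0)$ the cell $B=1$ is tied and $\mathcal A_0=\{(0,0)\}$. At $\alpha_0=(0,s)$ with $s>0$, $\mathcal A_0=\{0\}\times(0,1]$.

With infinite support, (2.2) can be larger than the identified set. Take $X=(1,Z)$ with $Z$ uniform on $[0,1]$, logistic errors, $\mathcal A=[-1,1]$ and $\alpha_0=0$. Then $\mathcal A_0=[0,1]$, but only $\alpha=0$ satisfies (iii). The next definition excludes such cases.

**Definition 1 (Regularity).** The value $\alpha_0$ is *regular*, with constant $C\ge1$, if each $\alpha\in\mathcal A_0$ satisfies $|X'\tilde\alpha|\le C|X'\tilde\alpha_0|$ a.s.

At a regular value every $\alpha\in\mathcal A_0$ satisfies (iii) with constant $\lambda/C$. So $\mathcal A_0$ is then exactly the identified set under Assumption 1.

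**Lemma 2.1.**

(i) If the design has finite support, every $\alpha_0\in\mathcal A$ is regular.

(ii) In any design, $\alpha_0$ is regular if it lies in the relative interior of $\mathcal A_0$, in particular if $\mathcal A_0=\{\alpha_0\}$.

(iii) In any design, Lebesgue-almost every $\alpha_0\in\mathcal A$ is regular.

Below, an estimator is a set-valued function of the sample, possibly randomized, and $d_H$ is the Hausdorff distance.

**Definition 2 (Sharpness).** An estimator $\hat S_n$ is *sharp* at $\alpha_0$ if $d_H(\hat S_n,\mathcal A_0)\to0$ in probability.

Call a direction $t$ *admissible* at $\alpha_0$ if, for some $s_0>0$, the point $\beta=\alpha_0+s_0t$ lies in $\mathcal A$, is regular, and satisfies $\alpha_0\in\overline{\mathcal A_0(\beta)}$. The set $\mathcal A_0(\alpha_0+st)$ is then the same for all $s\in(0,s_0]$, and we denote it by $\mathcal A_t$. With finite support, every direction that points into $\mathcal A$ is admissible. In Design 3, $t=(0,1)$ is admissible at the origin.

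**Definition 3 (Local robustness).** Fix the design and let $r_n\downarrow0$. An estimator $\hat S_n$ is *robust at $\alpha_0$ at scale $r_n$* if $d_H(\hat S_n,\mathcal A_t)\to0$ in probability for every admissible $t$. The convergence must hold along every sequence of distributions that satisfy Assumption 1 with parameter $\alpha_0+r_nt$ and a common $\lambda$.

For a sharp estimator this strengthens Definition 5 of KKN, which asks only that $\mathcal A_t$ be reached as the length of $t$ varies.

## 3 Existing Estimators Beyond Finite Support

In Design 3 at $\alpha_0=(0,0)$, the population score is maximized on $\{0\}\times[-1,1]$. An estimator that is consistent for the set of score maximizers is therefore not sharp.

The RSQ at level $\tau>1/2$ consists of the points that lie in the closure of the set of sample score maximizers with probability at least $\tau$. It works when those maximizers fluctuate among finitely many fixed cells. A continuous regressor destroys this structure.

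**Proposition 3.1.** In Design 2 with logistic errors and $\alpha_0=0$, the RSQ at any level $\tau>1/4$ is empty for all large $n$.

## 4 Penalized Pairwise Score Estimator

### 4.1 Definition of the estimator

We test a candidate $\alpha$ against every rival $b$, using the observations on which $\alpha$ makes a prediction that $b$ does not share. Define
$$w(x;\alpha,b)=\psi(x'\tilde\alpha-x'\tilde b)\;\mathbf 1\{x'\tilde\alpha\ne0,\ (x'\tilde\alpha)(x'\tilde b)\le0\},\qquad V_n(\alpha,b)^2=\sum_{i=1}^n w(x_i;\alpha,b)^2 .$$
Choose a tuning sequence $\lambda_n>0$ with
$$\lambda_n\to0,\qquad \lambda_n\sqrt n\to\infty. \tag{4.1}$$
Put $c_n=4\sqrt{K\log(2n+1)}$ and $a_n=(\lambda_n\sqrt n)^{1/2}$. The penalized score and its critical value are
$$S_n(\alpha,b)=\sum_{i=1}^n w(x_i;\alpha,b)\big[(2y_i-1)\operatorname{sign}(x_i'\tilde\alpha)-\lambda_n\psi(x_i'\tilde\alpha)\big],$$
$$\sigma_n(\alpha,b)=\min\big\{c_n\max\{V_n(\alpha,b),1\},\ a_n\sqrt n\big\}.$$
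Say that $\alpha\in\mathcal A$ is *accepted* if
$$S_n(\alpha,b)\ge-\sigma_n(\alpha,b)\quad\text{for all } b\in\mathcal A. \tag{4.2}$$
The estimator $\hat{\mathcal A}_n$ is the closure of the set of accepted points, or $\mathcal A$ if no point is accepted.

A candidate with a nonzero index on a tied set pays the penalty there and gains nothing on average, so it is rejected. Because the penalty is proportional to the index, near-ties do not cause points of the identified set to be rejected.

### 4.2 Sharpness of the estimator

Define
$$\mathcal I(l)=\{\alpha\in\mathcal A:\ \operatorname{sign}(X'\tilde\alpha)\,m(X)\ge l\,\psi(X'\tilde\alpha)\ \text{a.s.}\},$$
$$D(\alpha)^2=E\big[w(X;\alpha,\alpha_0)^2\big],\qquad \omega(e)=\sup\{\operatorname{dist}(\alpha,\mathcal A_0):\alpha\in\mathcal A,\ D(\alpha)\le e\}.$$
The modulus $\omega$ does not depend on the error distribution. In every design $\omega(e)\to0$ as $e\to0$ (Lemma A.1). Let
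$$\varepsilon_n^2=\min\Big\{\frac{8c_n^2}{n\lambda_n^2},\ \frac4{a_n}\Big\}+\frac{c_n^2}{n},\qquad \delta_n=\frac2{n^2}+\exp\Big(-\frac{(a_n-M_K)_+^2}{8}\Big),$$
where the constant $M_K$, given in Lemma A.3, depends only on $K$. Under (4.1) both sequences tend to zero.

**Theorem 4.1.** Let Assumption 1 hold, with an arbitrary design, and let $n\ge2$ and $\lambda_n\le\lambda$. With probability at least $1-\delta_n$,
$$\alpha_0\in\mathcal I(\lambda_n)\subset\hat{\mathcal A}_n\subset\{\alpha\in\mathcal A: D(\alpha)\le\varepsilon_n\}. \tag{4.3}$$
If $\alpha_0$ is regular with constant $C$ and $\lambda_n\le\lambda/C$, then on the same event
$$\mathcal A_0\subset\hat{\mathcal A}_n\quad\text{and}\quad d_H(\hat{\mathcal A}_n,\mathcal A_0)\le\omega(\varepsilon_n). \tag{4.4}$$
In particular, under (4.1), $\hat{\mathcal A}_n$ is sharp at every regular value of every design.

By (4.3), the coverage of $\alpha_0$ tends to one uniformly over all designs, parameter values and error distributions with a given $\lambda$. At an irregular value, (4.3) still places $\hat{\mathcal A}_n$ asymptotically between the identified set and $\mathcal A_0$. Indeed, any finite subset of the identified set eventually lies in $\mathcal I(\lambda_n)$.

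The illustrative designs show how (4.4) adapts. In the table, the formulas for $D$ hold near $\alpha_0$, and $\lambda_n$ may tend to zero arbitrarily slowly.

| Case | $D(\alpha)^2$ | Order of the bound $\omega(\varepsilon_n)$ |
|---|---|---|
| Design 1, no tie | bounded away from $0$ off $\overline{\mathcal A_0}$ | $0$ for large $n$ |
| Design 1, $\alpha_0=0$ | $\alpha^2/2$ | $(\log n/(n\lambda_n^2))^{1/2}$ |
| Design 2 | $\lvert\alpha-\alpha_0\rvert^3/4$ | $(\log n/(n\lambda_n^2))^{1/3}$ |
| Design 3, $\alpha_0=(0,0)$ | $\lvert\alpha_1\rvert^3/8+(\alpha_1+\alpha_2)^2/2$ | $(\log n/(n\lambda_n^2))^{1/3}$ |

The third row is the cube-root rate of Kim and Pollard (1990), up to logarithms.

### 4.3 Robustness of the estimator

**Theorem 4.2.** Fix any design, $\alpha_0\in\mathcal A$ and an admissible $t$. Let (4.1) hold and let $r_n\downarrow0$. Let $P_n$, with regression function $m_n$, satisfy Assumption 1 with parameter $\alpha_0+r_nt$ and a common $\lambda$.

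(i) If $r_n/\lambda_n\to\infty$, then $d_H(\hat{\mathcal A}_n,\mathcal A_t)\to0$ in $P_n$-probability.

(ii) Suppose $r_n/\lambda_n\to0$, $\alpha_0$ is regular, and $E|m_n(X)-m_0(X)|=O(r_n)$ for some $m_0$ that satisfies Assumption 1(iii) at $\alpha_0$. Then $d_H(\hat{\mathcal A}_n,\mathcal A_0(\alpha_0))\to0$ in $P_n$-probability.

These are the two regimes that Theorem 4.3 of KKN describes for the infeasible RSQ. Given any $r_n\downarrow 0$ with $\sqrt n\,r_n\to\infty$, take $\lambda_n=(r_n/\sqrt n)^{1/2}$. Then $\hat{\mathcal A}_n$ is sharp at regular values and robust at scale $r_n$, simultaneously in all designs. With finite support, thresholding the cell frequencies would also follow such drifts. Theorem 4.2 shows that cells are not needed.

### 4.4 Exact recovery with finite support

The sample divides $\mathcal A$ into finitely many cells according to the value of $(\operatorname{sign}(x_i'\tilde\alpha))_{i\le n}$. Let $\hat{\mathcal A}_n^\sharp$ be the closure of a cell nearest to $\hat{\mathcal A}_n$ in Hausdorff distance.

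**Corollary 4.3.** Under the conditions of (4.4), $d_H(\hat{\mathcal A}_n^\sharp,\mathcal A_0)\le2\omega(\varepsilon_n)$ with probability at least $1-\delta_n$. If the support is finite, then in each convergence statement of Theorems 4.1 and 4.2, $\hat{\mathcal A}^\sharp_n$ equals the closure of the limit with probability tending to one.

Rounding thus keeps sharpness in all designs and matches the exact recovery of the RSQ. It gives up uniform coverage.

## 5 Limits to Sharpness and Robustness

For a fixed design, let $\mathcal P(\alpha)$ be the set of distributions generated by (2.1) with parameter $\alpha$ and an error that has conditional median zero and a positive conditional density exceeding $1/11$ on $[-1,1]$. These errors satisfy the conditions of KKN, and Assumption 1(iii) holds with $\lambda=2/11$.

### 5.1 Rate of convergence

**Theorem 5.1.** Fix any design, any $\alpha_0\in\mathcal A$ and any $n$, and let $0\le\rho<\omega(1/(4\sqrt n))$. There exist $\alpha\in\mathcal A$, $P_0\in\mathcal P(\alpha_0)$ and $P_1\in\mathcal P(\alpha)$ such that every estimator $\hat S$ satisfies the following.

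(i) If $P_1(\alpha\in\hat S)\ge3/4$, then $P_0\big(d_H(\hat S,\mathcal A_0(\alpha_0))>\rho\big)\ge1/2$.

(ii) At least one of $P_0\big(d_H(\hat S,\mathcal A_0(\alpha_0))>\rho/2\big)$ and $P_1\big(d_H(\hat S,\mathcal A_0(\alpha))>\rho/2\big)$ is at least $3/8$.

When $\lambda_n\le1$ we have $\varepsilon_n\le3c_n/(\lambda_n\sqrt n)$. So the upper bound (4.4) at sample size $n$ is at most the lower bound at a sample size of order $n\lambda_n^2/\log n$. With, say, $\lambda_n=1/\log n$, the estimator is therefore optimal up to logarithms among uniformly valid confidence sets, at each regular value of each design.

### 5.2 Scale of robustness

**Theorem 5.2.**

(i) Let $P_0$ and $P_n$ share a design and have parameters $\alpha_0$ and $\alpha_0+t/\sqrt n$. Suppose their choice probabilities satisfy
$$E\left[\frac{(p_n(X)-p_0(X))^2}{p_0(X)(1-p_0(X))}\right]=O(1/n). \tag{5.1}$$
Then every estimator that is sharp under $P_0$ converges to $\mathcal A_0(\alpha_0)$ in $P_n$-probability.

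(ii) There is a design with a point identified $\alpha_0$ for which the following holds. Let $e_n,r_n\downarrow0$ with $e_nr_n\sqrt n\to0$. Suppose $\hat S_n\subset\{\alpha\in\mathcal A:D(\alpha)\le e_n\}$ with probability tending to one uniformly over $\bigcup_\alpha\mathcal P(\alpha)$, where $D$ is computed at the true parameter. Then $\hat S_n$ is not robust at $\alpha_0$ at scale $r_n$.

Condition (5.1) holds for every $t$ with bounded regressors and logistic errors. It also holds with finite support and a fixed, positive, bounded error density. In these cases, wherever $\overline{\mathcal A_t}\ne\overline{\mathcal A_0}$, no sharp estimator is robust at scale $n^{-1/2}$, even in the weaker sense of KKN. Their population RSQ escapes this conclusion because it is not a function of the sample. Part (i) is a standard contiguity argument. It extends to all estimators what Khan, Komarova and Nekipelov (2026) observe for their own.

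Part (ii) shows that the trade-off governed by $\lambda_n$ is unavoidable. Our estimator has radius $\varepsilon_n\le3c_n/(\lambda_n\sqrt n)$ and is robust at every scale slower than $\lambda_n$. It therefore attains the frontier $e_nr_n\asymp n^{-1/2}$ up to logarithms.

### 5.3 Irregular parameter values

**Theorem 5.3.** There is a design with $K=3$, an intercept and bounded countable support for which the following holds under standard logistic errors. Every estimator that is sharp at all regular values fails to converge in distribution at uncountably many parameter values. This is so even if the estimator uses the design and the error distribution.

Sharpness on the entire parameter space thus cannot be extended from finite to countable support, whatever target is chosen at the irregular values.

## 6 Extensions

The proofs for Section 4 use the outcome only through the facts that $W=2Y-1$ lies in $[-1,1]$ and that $m(x)=E[W\mid X=x]$ satisfies Assumption 1(iii). They apply to any $W$ with these properties.

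In the two-period panel model of Manski (1987), take $W=Y_2-Y_1$ and $X=X_2-X_1$. The first half of (iii) follows from Manski's sign restriction. The second half is automatic with finite support and is an assumption otherwise. Under it, Theorems 4.1 and 4.2 and Corollary 4.3 hold for the set defined by the sign restrictions, for any distribution of the regressors.

## 7 Conclusions

Sharp and robust estimation of the binary choice model does not require discrete regressors. One feasible estimator achieves it in every design, at all regular parameter values and at any prescribed scale slower than $n^{-1/2}$. Neither qualification can be dropped. We leave open the logarithmic gap between the upper and lower rates. Our critical values are conservative, and we have not studied their calibration or the efficient computation of the estimator.

## A Appendix

### A.1 Auxiliary results

**Lemma A.1.** $D$ is lower semicontinuous, and $\omega(e)\to0$ as $e\to0$. For $\alpha\in\mathcal A$, the following are equivalent:

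(a) $\alpha\in\overline{\mathcal A_0}$;

(b) $D(\alpha)=0$;

(c) almost surely, $X'\tilde\alpha$ is zero or has the sign of $X'\tilde\alpha_0$.

**Proof.** If $x'\tilde\alpha_0=0$, then $w(x;\alpha,\alpha_0)=\psi(x'\tilde\alpha)$. Otherwise $w(x;\cdot,\alpha_0)$ is a nonnegative continuous function times the indicator of an open set. In both cases it is lower semicontinuous, and so is $D$ by Fatou's lemma.

Since $D=0$ on $\mathcal A_0$, (a) implies (b). Whenever the indicator in $w$ equals one,
$$|x'\tilde\alpha-x'\tilde b|=|x'\tilde\alpha|+|x'\tilde b|>0, \tag{A.1}$$
so (b) implies (c). Under (c), $(1-\theta)\alpha+\theta\alpha_0\in\mathcal A_0$ for all $\theta\in(0,1]$, which gives (a).

The compact sets $\{\alpha\in\mathcal A:D(\alpha)\le e\}$ therefore decrease to $\overline{\mathcal A_0}$ as $e\downarrow0$. Hence $\omega(e)\to0$. ∎

**Lemma A.2.** Any $N$ affine functions on $\mathbb R^q$ produce at most $(2N+1)^q$ sign vectors in $\{-1,0,1\}^N$.

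**Proof.** Let $F(N,q)$ be the maximal number, so $F(0,q)=F(N,0)=1$. A nonconstant last function splits a convex cell of the others only if the cell meets its zero hyperplane, and then into at most three parts. Thus $F(N,q)\le F(N-1,q)+2F(N-1,q-1)$, and the bound follows by induction. ∎

We use two published inequalities for a class $\mathcal G$ of sets and the empirical measure $\mathbb P_n$. Our classes are jointly Borel with Euclidean index sets, so the suprema are universally measurable.

**(F1)** If $\mathcal G$ has VC dimension at most $\nu\ge1$, then $E\sup_{G}|\mathbb P_nG-PG|\le C_0\sqrt{\nu/n}$ for an absolute constant $C_0$ (Vershynin, 2018, Theorem 8.3.23).

**(F2)** Suppose $\mathcal G$ picks out at most $s$ subsets of any $2n$ points. Then, with probability at least $1-4s\exp(-ne^2/4)$, all $G\in\mathcal G$ satisfy $PG-\mathbb P_nG\le e\sqrt{PG}$ (Anthony and Shawe-Taylor, 1993).

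Write
$$\xi_i=2y_i-1-m(x_i),\qquad v(x;\alpha,b)=\operatorname{sign}(x'\tilde\alpha)\,w(x;\alpha,b),\qquad N_n(\alpha,b)=\sum_iv(x_i;\alpha,b)\,\xi_i .$$

**Lemma A.3.** Let $n\ge2$.

(a) With probability at least $1-\delta_n+n^{-2}$, $|N_n(\alpha,b)|\le\sigma_n(\alpha,b)$ for all $\alpha,b$.

(b) For each fixed $b$, with probability at least $1-n^{-2}$,
$$E[w(X;\alpha,b)^2]\le\frac{2V_n(\alpha,b)^2+c_n^2}{n}\quad\text{for all }\alpha .$$

**Proof.** (a) We treat the two terms of $\sigma_n$ in turn.

Condition on the regressors and put $\bar v_i=\operatorname{sign}(x_i'\tilde\alpha)\lfloor nw(x_i;\alpha,b)\rfloor/n$. The vector $\bar v$ is determined by the signs of
$$x_i'\tilde\alpha,\qquad x_i'\tilde b,\qquad x_i'(\tilde\alpha-\tilde b)\pm j/n\qquad(1\le i,j\le n).$$
These are $n(2n+2)$ affine functions of $(\alpha,b)\in\mathbb R^{2K-2}$. By Lemma A.2, $\bar v$ takes at most $(2n+1)^{4K-4}$ values.

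The $\xi_i$ are conditionally independent and centered, and each ranges over an interval of length 2. For each value of $\bar v$, Hoeffding's inequality gives
$$P\Big(\Big|\sum_i\bar v_i\xi_i\Big|>\frac{c_n}{\sqrt2}\|\bar v\|\Big)\le2e^{-c_n^2/4}=2(2n+1)^{-4K}.$$
The union of these events has probability at most $2(2n+1)^{-4}\le n^{-2}$. Also $\|\bar v\|\le V_n$, and rounding changes the sum by at most 2. Outside the union, since $c_n>7$,
$$|N_n|\le c_nV_n/\sqrt2+2\le c_n\max\{V_n,1\}.$$

For the second term, let $\mathcal G$ consist of the sets $\{v(\cdot;\alpha,b)>u\}$ and $\{v(\cdot;\alpha,b)<-u\}$ with $u\in(0,1)$. Membership of a given $x$ is determined by the signs of four affine functions of $(\alpha,b,u)$. By Lemma A.2, the VC dimension of $\mathcal G$ is at most some $\nu_K\ge1$ that depends only on $K$. Intersecting all its members with one fixed event does not increase the dimension.

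We have $E[\xi\mathbf 1_G(X)]=0$ and $\xi=\int_0^2(\mathbf 1\{\xi>u\}-\mathbf 1\{\xi<-u\})\,du$. So (F1) gives
$$E\sup_{G\in\mathcal G}\Big|\sum_i\xi_i\mathbf 1_G(x_i)\Big|\le4C_0\sqrt{\nu_Kn}.$$
Since $v=\int_0^1(\mathbf 1\{v>u\}-\mathbf 1\{v<-u\})\,du$, it follows that $E\sup|N_n|\le M_K\sqrt n$ with $M_K=8C_0\sqrt{\nu_K}$. Changing one observation changes $\sup|N_n|$ by at most 4. The bounded differences inequality then yields
$$P(\sup|N_n|>a_n\sqrt n)\le\exp(-(a_n-M_K)_+^2/8).$$

(b) Consider the sets $G=\{w(\cdot;\alpha,b)>u\}$ with $u\in(0,1)$. For fixed $b$, membership of a point is determined by the signs of three affine functions of $(\alpha,u)\in\mathbb R^K$. So (F2) applies with $s=(12n+1)^K\le(2n+1)^{2K}$.

Take $e=c_n/\sqrt n$. The exceptional probability is at most $4(2n+1)^{-2K}\le n^{-2}$. Outside the exceptional event, $PG\le\mathbb P_nG+(PG+e^2)/2$, that is, $PG\le2\mathbb P_nG+e^2$. Multiply by $2u$ and integrate over $u\in(0,1)$. ∎

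### A.2 Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** (i) Take $C$ to bound $|x'\tilde\alpha|/|x'\tilde\alpha_0|$ over $\alpha\in\mathcal A$ and the support points with $x'\tilde\alpha_0\ne0$. At the other support points, $x'\tilde\alpha=0$ for all $\alpha\in\mathcal A_0$.

(ii) Since $\mathcal A_0$ is bounded, there is $\theta>0$ such that $\alpha_0-\theta(\alpha-\alpha_0)\in\mathcal A_0$ for all $\alpha\in\mathcal A_0$. Multiplying the index of this point by $\operatorname{sign}(X'\tilde\alpha_0)$ gives $(1+\theta)|X'\tilde\alpha_0|-\theta|X'\tilde\alpha|\ge0$ a.s.

(iii) The function $h(\alpha)=E[|X'\tilde\alpha|/(1+\|X\|)]$ is finite and convex on $\mathbb R^{K-1}$, hence differentiable almost everywhere. The affine function $\beta\mapsto E[\operatorname{sign}(X'\tilde\alpha_0)X'\tilde\beta/(1+\|X\|)]$ supports $h$ at $\alpha_0$. At a point of differentiability, the face of $h$ through $\alpha_0$, meaning the set where $h$ equals its tangent, is therefore
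$$F=\{\beta:\ |X'\tilde\beta|=\operatorname{sign}(X'\tilde\alpha_0)X'\tilde\beta\ \text{a.s.}\}\supset\mathcal A_0 .$$
If $\alpha_0$ lies in the relative interior of $F$, the argument in (ii), with the reflected point taken in $F$, shows that it is regular.

Caravenna and Daneri (2010) prove that when Lebesgue measure is disintegrated along the faces of a convex function, the conditional measure on almost every $k$-dimensional face is equivalent to $k$-dimensional Hausdorff measure on it. Such a measure gives no mass to the relative boundary of the face. The irregular set is Lebesgue measurable, being a countable intersection, over integer $C$, of projections of Borel subsets of $\mathcal A^2$. It is therefore null. ∎

**Proof of Proposition 3.1.** The sample score converges uniformly to a continuous function with unique maximizer $0$. Hence the membership probability tends to zero uniformly over $|u|>1/2$.

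Let $|u|\le1/2$. Almost surely the sample score is constant near $u$, so $u$ lies in the closure of the maximizers only if it is one. Let $Z_-<-u<Z_+$ be the observations nearest to $-u$. With probability tending to one uniformly in $u$, both lie within $n^{-1/2}$ of $-u$.

A small change in $u$ then switches the prediction for either observation alone. So $u$ is a maximizer only if the outcome is $0$ at $Z_-$ and $1$ at $Z_+$. With $\Lambda$ the logistic distribution function, this has conditional probability $(1-\Lambda(Z_-))\Lambda(Z_+)\le1/4+n^{-1/2}$. All membership probabilities are thus at most $1/4+o(1)$, uniformly in $u$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** Work on the events of Lemma A.3(a) and of Lemma A.3(b) with $b=\alpha_0$. Their intersection has probability at least $1-\delta_n$. Writing $w_i=w(x_i;\alpha,b)$,
$$S_n(\alpha,b)=N_n(\alpha,b)+\sum_iw_i\big[\operatorname{sign}(x_i'\tilde\alpha)m(x_i)-\lambda_n\psi(x_i'\tilde\alpha)\big]. \tag{A.2}$$

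*Inner inclusion.* Since $\lambda_n\le\lambda$, we have $\alpha_0\in\mathcal I(\lambda_n)$. Fix a countable dense subset of $\mathcal I(\lambda_n)$. Almost surely, for all $\alpha$ in this subset, every bracket in (A.2) is nonnegative. Then $S_n(\alpha,b)\ge N_n(\alpha,b)\ge-\sigma_n(\alpha,b)$ for all $b$, so $\alpha$ is accepted. Taking closures gives $\mathcal I(\lambda_n)\subset\hat{\mathcal A}_n$.

*Outer inclusion.* Let $\alpha$ be accepted and take $b=\alpha_0$. If $w_i>0$, then $x_i'\tilde\alpha_0$ is zero or opposite in sign to $x_i'\tilde\alpha$. By Assumption 1(iii),
$$\operatorname{sign}(x_i'\tilde\alpha)m(x_i)=-|m(x_i)|\le-\lambda_n\psi(x_i'\tilde\alpha_0).$$
Since $\psi(x_i'\tilde\alpha)+\psi(x_i'\tilde\alpha_0)\ge w_i$, the bracket in (A.2) is at most $-\lambda_nw_i$. Hence $-\sigma_n\le S_n\le\sigma_n-\lambda_nV_n^2$, or
$$\lambda_nV_n(\alpha,\alpha_0)^2\le2\sigma_n(\alpha,\alpha_0). \tag{A.3}$$
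The first term of $\sigma_n$ gives $V_n\le2c_n/\lambda_n$, a bound that is trivial when $V_n<1$. The second gives $V_n^2\le2a_n\sqrt n/\lambda_n=2n/a_n$. Lemma A.3(b) now yields $D(\alpha)\le\varepsilon_n$. By lower semicontinuity this extends to the closure of the accepted set, which proves (4.3).

*Regular values.* For $\alpha\in\mathcal A_0$, almost surely
$$\operatorname{sign}(X'\tilde\alpha)m(X)=|m(X)|\ge\lambda\psi(X'\tilde\alpha_0)\ge(\lambda/C)\psi(X'\tilde\alpha).$$
So $\mathcal A_0\subset\mathcal I(\lambda_n)$ when $\lambda_n\le\lambda/C$, and (4.4) follows from (4.3). Sharpness follows from Lemma A.1. ∎

**Proof of Theorem 4.2.** Let $\beta=\alpha_0+s_0t$ be as in the definition of admissibility, with regularity constant $C$. Put $\theta_n=r_n/s_0$, which is at most $1/2$ for large $n$. The parameter of $P_n$ is $\gamma_n=(1-\theta_n)\alpha_0+\theta_n\beta$. By Lemma A.1, $X'\tilde\alpha_0$ is almost surely zero or of the sign of $X'\tilde\beta$. Therefore, almost surely,
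$$\operatorname{sign}(X'\tilde\gamma_n)=\operatorname{sign}(X'\tilde\beta),\qquad |X'\tilde\gamma_n|=(1-\theta_n)|X'\tilde\alpha_0|+\theta_n|X'\tilde\beta|. \tag{A.4}$$

(i) By (A.4), $\mathcal A_0(\gamma_n)=\mathcal A_t$ and $\gamma_n$ is regular with constant $C/\theta_n$. Eventually $\lambda_n\le\lambda\theta_n/C$. By Theorem 4.1, with probability at least $1-\delta_n$, the set $\hat{\mathcal A}_n$ contains $\mathcal A_t$ and each of its points satisfies $E[w(X;\alpha,\gamma_n)^2]\le\varepsilon_n^2$. By (A.1) and (A.4),
$$E[w(X;\alpha,\gamma_n)^2]\ge Q(\alpha):=E\big[\psi(X'\tilde\alpha)^2\,\mathbf 1\{(X'\tilde\alpha)(X'\tilde\beta)\le0\}\big].$$
The integrand is bounded and continuous in $\alpha$, so $Q$ is continuous. It does not depend on $n$, and by Lemma A.1 its zero set in $\mathcal A$ is $\overline{\mathcal A_t}$. By compactness, the sets $\{\alpha\in\mathcal A:Q(\alpha)\le\varepsilon_n^2\}$ converge to $\overline{\mathcal A_t}$. This proves (i).

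(ii) Let $C'$ be the regularity constant of $\alpha_0$, and let $\alpha\in\mathcal A_0(\alpha_0)$. Almost surely on $\{X'\tilde\alpha\ne0\}$, (A.4) shows that $X'\tilde\gamma_n$ has the sign of $X'\tilde\alpha$ and that $|X'\tilde\gamma_n|\ge|X'\tilde\alpha|/(2C')$. So $\alpha\in\mathcal I(\lambda/(2C'))$ under $P_n$. By (4.3), $\mathcal A_0(\alpha_0)\subset\hat{\mathcal A}_n$ with probability tending to one.

For the other direction, use (A.2) under $P_n$ with $b=\alpha_0$, and write $m_n=m_0+(m_n-m_0)$. For large $n$, on the event of Lemma A.3(a), the derivation of (A.3) shows that every accepted $\alpha$ satisfies
$$\lambda_nV_n(\alpha,\alpha_0)^2\le2a_n\sqrt n+\sum_i|m_n(x_i)-m_0(x_i)|.$$
Thus $V_n(\alpha,\alpha_0)^2/n\le2/a_n+O_p(r_n/\lambda_n)=o_p(1)$ uniformly over accepted points. Lemma A.3(b) with $b=\alpha_0$ and Lemma A.1 complete the proof. ∎

**Proof of Corollary 4.3.** Work on the event used for Theorem 4.1, and let $F$ be the sample cell that contains $\alpha_0$. Almost surely $F$ contains a fixed countable dense subset of $\mathcal A_0$. On $F$ we have $V_n(\cdot,\alpha_0)=0$, so $D\le\varepsilon_n$ by Lemma A.3(b).

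Both $\overline F$ and $\hat{\mathcal A}_n$ thus contain $\mathcal A_0$ and lie within $\omega(\varepsilon_n)$ of it. Hence
$$d_H(\hat{\mathcal A}_n^\sharp,\hat{\mathcal A}_n)\le d_H(F,\hat{\mathcal A}_n)\le\omega(\varepsilon_n),$$
and the triangle inequality gives the first claim.

With finite support, all support points are observed with probability tending to one. The sample cells are then the finitely many sets $\mathcal A_0(\alpha)$, whose distinct closures are a positive distance apart. The limit of $\hat{\mathcal A}_n$ is one of these closures, so it is the nearest one with probability tending to one. ∎

### A.4 Proofs for Section 5

**Lemma A.4.** Let $u=x'\tilde\alpha$. Suppose a measurable $p$ satisfies, almost everywhere,
$$\operatorname{sign}(p(x)-\tfrac12)=\operatorname{sign}(u),\qquad \psi(u)/4\le|p(x)-\tfrac12|\le1/4 .$$
Then $p$ is the choice probability of a member of $\mathcal P(\alpha)$.

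**Proof.** For $u>0$ we have $0<\Lambda(u)-\frac12<\psi(u)/2\le2p-1\le\frac12$. So $g=2p-\Lambda(u)$ lies in $(\frac12,1)$. By symmetry, $g\in(0,\frac12)$ for $u<0$. Put $s=u/\Lambda^{-1}(g)>0$, and $s=1$ when $u=0$.

The distribution function $F(e\mid x)=\frac12\Lambda(e)+\frac12\Lambda(e/s)$ has median zero and satisfies $F(u\mid x)=p(x)$. Its density is positive, and on $[-1,1]$ it is at least $\Lambda'(1)/2>1/11$. ∎

We also use the following bound. If $p,p'\in[\frac14,\frac34]$, the Kullback–Leibler divergence between the corresponding Bernoulli laws is at most $(p-p')^2/(p'(1-p'))\le\frac{16}3(p-p')^2$. By Pinsker's inequality, two samples with the same design and such choice probabilities have total variation distance satisfying
$$\mathrm{TV}^2\le\tfrac83\,n\,E[(p(X)-p'(X))^2]. \tag{A.5}$$

**Proof of Theorem 5.1.** Choose $\beta\in\mathcal A$ with $D(\beta)\le1/(4\sqrt n)$ and $\operatorname{dist}(\beta,\mathcal A_0)>\rho$. Put $\alpha=(1-\theta)\beta+\theta\alpha_0$, with $\theta\in(0,1)$ so small that $\operatorname{dist}(\alpha,\mathcal A_0)>\rho$.

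Let $u_0=x'\tilde\alpha_0$, $u_1=x'\tilde\alpha$ and $\Delta=\{x:\operatorname{sign}u_0\ne\operatorname{sign}u_1\}$. For $j=0,1$ define
$$p_j(x)=\begin{cases}\frac12+\frac14\operatorname{sign}(u_j)\psi(u_j),&x\in\Delta,\\[2pt] \frac12+\frac14\operatorname{sign}(u_j),&x\notin\Delta.\end{cases}$$
By Lemma A.4 these define $P_0\in\mathcal P(\alpha_0)$ and $P_1\in\mathcal P(\alpha)$.

Off $\Delta$ we have $p_0=p_1$. On $\Delta$ we must have $x'\tilde\beta\ne0$ and $(x'\tilde\beta)u_0\le0$, since otherwise $u_1$ would have the sign of $u_0$. By (A.1), both $\psi(u_0)$ and $\psi(u_1)$ are then at most $w(x;\beta,\alpha_0)$. So $|p_0-p_1|\le w(x;\beta,\alpha_0)/2$ everywhere. By (A.5), $\mathrm{TV}^2\le\frac23nD(\beta)^2\le\frac1{24}$, and hence $\mathrm{TV}<\frac14$.

For (i), $P_0(\alpha\in\hat S)\ge\frac34-\frac14$, and $\alpha\in\hat S$ implies $d_H(\hat S,\mathcal A_0(\alpha_0))>\rho$.

For (ii), note that $d_H(\mathcal A_0(\alpha),\mathcal A_0(\alpha_0))>\rho$. So at least one of the two events in the statement always occurs, and their probabilities sum to at least $1-\mathrm{TV}>\frac34$. ∎

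**Proof of Theorem 5.2.** (i) Let $\chi_n$ denote the expectation in (5.1). The likelihood ratio of the sample has second moment $(1+\chi_n)^n=O(1)$ under $P_0$. By the Cauchy–Schwarz inequality, $P_n(E_n)=O(P_0(E_n)^{1/2})$ for any events $E_n$. Apply this to $E_n=\{d_H(\hat S_n,\mathcal A_0(\alpha_0))>\rho\}$ for each $\rho>0$.

(ii) Let $X=(1,U,B)$, with $U$ uniform on $[0,1]$ and $B$ independent and uniform on $\{0,3\}$. Take $\mathcal A=[-1,1]^2$ and $\alpha_0=(0,0)$, which is point identified. The direction $t=(1,0)$ is admissible with $s_0=1$: the index at $(s,0)$ is $s+B>0$ for $s>0$, and $|X'\tilde\alpha|\le2(1+B)$ on $\mathcal A$. In particular $(1,0)\in\mathcal A_t$.

Let $h_n=33e_n^2$, and take $n$ so large that $h_n\le\frac14$ and $r_n\le1$. Define $p_n=\frac12+\frac14\psi(r_n+B)$. Let $p_n'$ equal $p_n$ except on $H_n=\{B=0,\,U<h_n\}$, where $p_n'=\frac12-\frac14r_n$. By Lemma A.4 these define
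$$P_n\in\mathcal P((r_n,0)),\qquad P_n'\in\mathcal P((-r_nh_n,\,r_n)).$$
By (A.5), $\mathrm{TV}^2\le nh_nr_n^2/3\to0$.

If $\alpha\in\mathcal A$ has first coordinate at least $\frac12$, then $x'\tilde\alpha\ge\frac14$ on $H_n$, where the true index under $P_n'$ is negative. Under $P_n'$ we therefore have $D(\alpha)^2\ge h_n/32>e_n^2$. So $\hat S_n$ excludes all such $\alpha$ with probability tending to one under $P_n'$, and hence also under $P_n$. On that event $d_H(\hat S_n,\mathcal A_t)\ge\frac12$. ∎

**Proof of Theorem 5.3.** Let $\mathcal C\subset[0,1]$ be the middle-thirds Cantor set, and let $\mathcal A=[-1,1]^2$. For each removed interval $(a,a+g)$, give positive probability to the three points
$$(1,0,-a),\qquad(1,0,-a-g),\qquad(1,-g/2,-a).$$
Their indices are $\alpha_1-a$, $\alpha_1-a-g$ and $\alpha_1-a-g\alpha_2/2$. Consider the parameter values $(z,0)$ with $z\in\mathcal C$. The left endpoints and the right endpoints of the removed intervals form two disjoint dense subsets of $\mathcal C$.

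*Left endpoints.* If $z=a$, the first and third points of that interval are tied. Hence $\mathcal A_0=\{(z,0)\}$, and the value is regular.

*Right endpoints.* Let $z$ be the right endpoint of an interval of length $3^{-j}$. The second point of that interval is tied, so $\alpha_1=z$ on $\mathcal A_0$. Only indices of the third type then vary over $\mathcal A_0$.

For any removed interval $(a,a+g)$, either $z<a$ or $z\ge a+g$. So $z-a-g\alpha_2/2$ has the sign of $z-a$ for all $\alpha_2\in[0,1]$, and $\mathcal A_0\supset\{z\}\times[0,1]$. Moreover, $z$ and $a$ are distinct integer multiples of $\min\{g,3^{-j}\}$, which gives $g\le3^j|z-a|$. The value is therefore regular with constant $1+3^j$.

*Category argument.* Let $\hat S_n$ be sharp at all regular values. Define
$$\varphi(S)=\min\Big\{1,\max\Big\{0,\sup_{\alpha\in S}\alpha_2\Big\}\Big\},\qquad f_n(z)=E_{(z,0)}\varphi(\hat S_n).$$
The map $\varphi$ is bounded and Lipschitz for $d_H$. Each $f_n$ is continuous, because the sample distributions at $z$ and $z'$ are within total variation distance $n|z-z'|/4$. Sharpness gives $f_n\to0$ at left endpoints and $f_n\to1$ at right endpoints.

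For every $N$, the sets $\bigcup_{n\ge N}\{f_n<\frac13\}$ and $\bigcup_{n\ge N}\{f_n>\frac23\}$ are thus open and dense in $\mathcal C$. By Baire's theorem, the intersection of all of them is a dense $G_\delta$ set. It is uncountable because $\mathcal C$ has no isolated points. At each of its points $f_n$ has no limit, so $\hat S_n$ does not converge in distribution. ∎
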